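\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\LL}{\mathcal L}
\newcommand{\ab}{\mathrm{ab}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Identifiability Theorems for Polynomial Random Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a self-adjoint noncommutative polynomial of degree at most $D$ in $n$ independent GUE matrices is determined by its limiting spectral distribution. For $D\ge5$ and $n$ large in terms of $D$, we prove that a generic one is, up to a rotation of the variables and complex conjugation of the coefficients. For all $D\ge3$ and all $n$, the spectrum of a generic polynomial determines its commutative image up to rotation. Both results rest on a third. In any polynomially parametrized model built from Gaussian and deterministic matrices in which the noise can be rescaled, the spectrum of the free deterministic equivalent at a generic parameter determines the spectrum for every rescaling of the noise, and hence the noiseless spectrum.
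\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The limiting spectrum of a random matrix model can be used to estimate a parameter only if it determines that parameter. Hayase \cite{H} proved this, up to rotations of the parameter, for the free deterministic equivalents of two models: the compound Wishart matrix, and the signal-plus-noise matrix $(A+\sigma Z)^*(A+\sigma Z)$ with unknown $\sigma$. His proofs use transform identities that are special to these models. Free probability computes the spectrum of any self-adjoint polynomial in Gaussian and deterministic matrices \cite{BMS,SV}. We study the inverse problem in that generality.

Let $\V=\V_{n,D}$ be the real vector space of self-adjoint polynomials of degree at most $D$ in noncommuting self-adjoint variables $x_1,\dots,x_n$. For $P\in\V$, let $\mu^\Box(P)$ be the limiting eigenvalue distribution of $P$ evaluated at $n$ independent GUE matrices. Write $\bar P$ for the polynomial with conjugated coefficients. Then
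\[
\mu^\Box(P)=\mu^\Box(P\circ O)=\mu^\Box(\bar P\circ O),\qquad O\in O(n).
\]
A statement holds for a \emph{generic} parameter if it holds outside the zero set of some nonzero polynomial. In particular it then holds almost everywhere. Our main theorem says that generically there are no other coincidences.

\begin{thm}\label{thm:main}
For every $D\ge5$ there is $n_0(D)$ with the following property. If $n\ge n_0(D)$, then for generic $P\in\V_{n,D}$ and every $Q\in\V_{n,D}$,
\[
\mu^\Box(P)=\mu^\Box(Q)\iff Q=P\circ O\ \text{ or }\ Q=\bar P\circ O\ \text{ for some }O\in O(n).
\]
\end{thm}

Thus one probability measure on $\R$ determines about $n^D$ coefficients, and it distinguishes the different orderings of the letters in a word. The corresponding statement for $D=2$ and $n\ge4$ is false (Example~\ref{ex:quad}). We do not settle $D=3,4$ or $n<n_0(D)$. For those cases we have the next theorem, in which $P^\ab$ is the polynomial obtained by letting the variables commute. We call $P$ \emph{symmetrized} if the coefficient of a word does not depend on the order of its letters.

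\begin{thm}\label{thm:symbol}
Let $D\ge3$ and $n\ge1$. For generic $P\in\V$ and every $Q\in\V$, the equality $\mu^\Box(P)=\mu^\Box(Q)$ implies $Q^\ab=P^\ab\circ O$ for some $O\in O(n)$. The same holds within the subspace of symmetrized polynomials, where it gives $Q=P\circ O$.
\end{thm}

The starting point is a principle which also covers models with deterministic matrices. These correspond to polynomials with coefficients in $M_d(\C)$. Put $P^{[t]}(x)=P(tx)$. Call a family $(P_\theta)_{\theta\in\R^N}$ of self-adjoint matrix polynomials \emph{scalable} if its coefficients are polynomials in $\theta$ and $P_\theta^{[t]}$ belongs to the family for all $\theta$ and all $t>0$.

\begin{thm}\label{thm:scale}
In a scalable family, for generic $\theta$ and every $\theta'$,
\[
\mu^\Box(P_\theta)=\mu^\Box(P_{\theta'})\ \Longrightarrow\ \mu^\Box(P_\theta^{[t]})=\mu^\Box(P_{\theta'}^{[t]})\quad\text{for all }t\in\R .
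\]
In particular, the noiseless matrices $P_\theta(0)$ and $P_{\theta'}(0)$ have the same eigenvalues.
\end{thm}

Any model with an unknown overall noise level is scalable. So, for generic parameters, the conclusion of \cite{H} extends to all polynomial models (see Corollary~\ref{cor:spn}). Unlike in \cite{H}, genericity cannot be dropped (Example~\ref{ex:cheb}).

Theorem~\ref{thm:scale} holds because the logarithmic potential of the spectrum is an algebraic function plus the logarithm of an algebraic function. This splitting is unique, and the algebraic term is a derivative in the noise level. The proof of Theorem~\ref{thm:main} then has an analytic part and a combinatorial part. The analytic part expands the free cumulants in the noise level and continues the expansion to the eigenvectors of the top-degree tensor of $P$. The combinatorial part shows that the expansions at these eigenvectors detect every perturbation other than a rotation.

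\section{Related Works}

The closest work is \cite{H}, which was motivated by the estimator of \cite{H2} and uses the deconvolution of \cite{RD}. Deconvolution of a known additive or multiplicative free noise is treated in \cite{ATV,Ta}. We know of no earlier identifiability theorem for general noncommutative polynomials. The recent works \cite{CKMYZ,GHW} on such polynomials concern the forward problem, and the quadratic case is analysed in \cite{FKN}. For generic identifiability in statistics, see \cite{AMR}.

Linearization comes from \cite{HT,BMS}, and the algebraicity of Cauchy transforms of polynomials from \cite{SS}. Formulas of the type \eqref{eq:logdet} for a log-determinant are known \cite{HLN,MS,Ka}. What we add is that the two terms are separately determined by the spectrum.

The pruning in Lemma~\ref{lem:loop} is the standard reduction of a map to its scheme \cite{CMS}. Recovering a parameter from the tangent space of the image is the idea of variational Torelli theorems \cite{CDT}. The case $j=D$ of Lemma~\ref{lem:zero} is a form of the description of the critical space of a tensor in \cite{DOT}.

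\section{Preliminary}

\subsection{Freeness}

Let $s=(s_1,\dots,s_n)$ be a free family of standard semicircular elements in a C$^*$-probability space $(\mathfrak A,\tau)$. We call the indices $1,\dots,n$ \emph{letters}, and we identify a word with the corresponding monomial. The form $\tau(R(s)^*R'(s))$ is an inner product on polynomials, with norm $\|\cdot\|_2$. We use two standard facts.

The first is the formula for free cumulants of products \cite[Theorem~11.12]{NS}. For words $w_0,\dots,w_m$,
\begin{equation}\label{eq:cum}
\kappa_{m+1}(w_0(ts),\dots,w_m(ts))=\sum_\pi t^{2|\pi|}.
\end{equation}
Here $\pi$ runs over the noncrossing pairings of the positions of $w_0\cdots w_m$ which pair equal letters and connect all $m+1$ words, and $|\pi|$ is the number of pairs.

The second is the Dyson equation \cite[Chapter~9]{MiS}. Let $\Lambda=a_0+\sum_ia_i\otimes s_i$ with $a_i\in M_m(\C)$, and put $\eta(X)=\sum_{i\ge1}a_iXa_i$. For large $w$, the matrix $G(w)=(\mathrm{id}\otimes\tau)(w-\Lambda)^{-1}$ satisfies
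\begin{equation}\label{eq:dyson}
G^{-1}=w-a_0-\eta(G).
\end{equation}
This is an identity of power series in $1/w$, so the $a_i$ need not be self-adjoint.

\subsection{Random Matrix Models and Free Deterministic Equivalents}

\begin{defn}
For a self-adjoint $P\in M_d(\C)\otimes\C\langle x_1,\dots,x_n\rangle$, let $\mu^\Box(P)$ be the distribution of $P(s)$ with respect to $\tr_d\otimes\tau$, and let $m_k(P)$ be its $k$-th moment. We write $P\approx Q$ if $\mu^\Box(P^{[t]})=\mu^\Box(Q^{[t]})$ for all $t$.
\end{defn}

This is the almost sure limiting eigenvalue distribution of $P$ at independent GUE matrices \cite[Theorem~5.4.2]{AGZ}. The free deterministic equivalent of a polynomial in deterministic and Gaussian matrices is obtained by replacing the Gaussian entries by free circular or semicircular elements \cite{SV,H}. Hence it is also of the form $P(s)$.

\begin{example}\label{ex:quad}
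Let $P=\sum A_{ij}x_ix_j+\sum b_ix_i+c$ with $A$ Hermitian. The pairings in \eqref{eq:cum} are cycles and paths, so
\[
\kappa_m(P(s))=\Tr A^m+\tfrac m2\,b^T(A+A^T)^{m-2}b\qquad(m\ge2).
\]
Thus $\mu^\Box(P)$ depends on at most $3n+1$ real numbers. The orbit space $\V_{n,2}/O(n)$ has dimension at least $(n+1)(n+2)/2$, which is larger when $n\ge4$.
\end{example}

\begin{example}\label{ex:cheb}
The polynomials $x^3-3x$ and $x^4-4x^2+2$ send $2\cos\phi$ to $2\cos3\phi$ and $2\cos4\phi$. Under the semicircle law, $\phi$ has density $(1-\cos2\phi)/2\pi$ on the circle, so $3\phi$ and $4\phi$ are uniform. Both polynomials therefore have the arcsine law, although their values at $0$ differ.
\end{example}

\section{Identifiability}

\subsection{Identifiability of the Noiseless Spectrum}

We begin with a first-order statement, which needs no genericity.

\begin{prop}\label{prop:first}
Let $P,Q$ be self-adjoint matrix polynomials, of any sizes and degrees. If $\mu^\Box(P)=\mu^\Box(Q)$, then $m_k(P^{[t]})$ and $m_k(Q^{[t]})$ have the same derivative at $t=1$ for every $k$.
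\end{prop}

\begin{proof}
Put $U_P(z,t)=-\sum_{k\ge1}m_k(P^{[t]})/(kz^k)$ for large $z$. We write $U_P$ and $\dot U_P$ for its value and its $t$-derivative at $t=1$.

Factor $P=\Lambda_1\cdots\Lambda_D$ into rectangular matrices with entries of degree at most one. Let $\Lambda=a_0+\sum a_i\otimes x_i$ be the $m\times m$ block matrix with $\Lambda_i$ in position $(i,i+1)$ modulo $D$. Since $\tau$ is a trace,
\[
d\,U_P(w^D,t)=(\Tr\otimes\tau)\log(1-\Lambda(ts)/w)=:V(w,t).
\]
At $t=1$, equation \eqref{eq:dyson} gives
\[
\partial_wV=\Tr G-m/w,\qquad \partial_tV=-\Tr[(w-a_0)G-1]=-\Tr[\eta(G)G].
\]
Differentiating \eqref{eq:dyson} gives $(G^{-1})'=1-\eta(G')$. Hence the derivative of $\frac12\Tr[\eta(G)G]-\log\det G$ is $\Tr G$. Comparing at $w=\infty$, we get
\begin{equation}\label{eq:logdet}
V(w,1)=\tfrac12\Tr[\eta(G)G]-\log\det(wG).
\end{equation}
The matrix $X=wG$ solves $X=1+w^{-1}a_0X+w^{-2}\eta(X)X$. The Jacobian of this system at $w=\infty$ is the identity, so the entries of $G$ are algebraic functions. It follows that $\dot U_P$ and $\exp(U_P+\frac12\dot U_P)$ are both algebraic in $z$.

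Now suppose $U_P=U_Q$ and put $f=\frac12(\dot U_P-\dot U_Q)$. Then $f$ and $e^f$ are meromorphic on a common compact Riemann surface. The differential $df=d\log e^f$ has at most simple poles, so $f$ has no poles and is constant. It vanishes at $z=\infty$, so $f=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
By Hilbert's basis theorem there is $K$ such that, within the family, equality of $m=(m_1,\dots,m_K)$ implies equality of all moments. Let $X\subset\R^K$ be the image of the family under $m$. By Proposition~\ref{prop:first} there is a semialgebraic function $F\colon X\to\R^K$ with
\[
\partial_t|_{t=1}\,m(P_\theta^{[t]})=F(m(P_\theta))\qquad\text{for all }\theta.
\]
By semialgebraic stratification \cite{BCR}, there is an algebraic set $Y$ with $\dim Y<\dim X$ such that $X\setminus Y$ is an analytic submanifold on which $F$ is analytic. The condition $m(P_\theta)\notin Y$ holds generically.

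Assume this condition, and let $m(P_{\theta'})=m(P_\theta)$. Since the family is scalable, the curves $m(P_\theta^{[t]})$ and $m(P_{\theta'}^{[t]})$ both lie in $X$ and solve $t\dot u=F(u)$. They agree at $t=1$, and $F$ is Lipschitz on a neighbourhood in $X$ of that point. So they agree for $t$ near $1$. Then all moments agree for these $t$, and the moments are polynomials in $t$.
\end{proof}

\begin{cor}\label{cor:spn}
Let $C_1,\dots,C_k$ be $d\times d$ matrices whose entries are $*$-free circular elements of variance $1/d$. Each of the following holds for generic parameters.
\begin{enumerate}
\item Fix a nonconstant self-adjoint $*$-polynomial $q$ in $k$ variables. Among all $(A_1,\dots,A_k,\sigma)\in M_d(\C)^k\times\R$, the distribution of $q(A_1+\sigma C_1,\dots,A_k+\sigma C_k)$ determines $\sigma^2$ and the eigenvalues of $q(A_1,\dots,A_k)$.
\item Let $Y=A+\sum_jL_jC_jR_j$, with all of $A,L_j,R_j\in M_d(\C)$ unknown. The distribution of $Y^*Y$ determines the singular values of $A$.
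\end{enumerate}
\end{cor}

\begin{proof}
Both families are scalable, so we may take $t=0$ in Theorem~\ref{thm:scale}. In (1), the leading coefficient in $t$ of the second moment is a fixed positive multiple of $\sigma^{2\deg q}$.
\end{proof}

\subsection{Identifiability of the Polynomial}

From now on all coefficients are scalars and $D\ge3$. We write $P_j$ for the homogeneous part of degree $j$. For a complex antisymmetric matrix $\xi$, let $\xi P$ be the derivative of $P(e^{\lambda\xi}x)$ at $\lambda=0$. Let $\so\cdot P$ be the space of all such $\xi P$.

\subsubsection{Analytic Part}

Let $W$ be a complex polynomial of degree at most $D$, with coefficients $c_v$. For $y\in\C^n$ and a word $w$, define the $n\times n$ matrix
\[
M^W_w(y)_{ab}=\sum_{u,v}c_{uawbv}\,u(y)\,v(y).
\]
We omit the subscript when $w$ is empty. If $W$ is homogeneous of degree $j\ge1$, then
\begin{equation}\label{eq:euler}
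y^TM^W(y)\,y=(j-1)W^\ab(y).
\end{equation}
Call $y$ a \emph{regular point} of $W$ if $y=\nabla W^\ab(y)$ and both $1-\nabla^2W^\ab(y)$ and $1-M^W(y)$ are invertible. We then put $A=(1-M^W(y))^{-1}$.

The equation $y=\nabla W^\ab(y)$ can be solved for the linear coefficients of $W$. So the pairs $(W,y)$ with $y$ regular form a Zariski open subset $\mathcal Y$ of an affine space. Near $(0,0)$, the coefficients of $W$ are local coordinates on $\mathcal Y$.

By \eqref{eq:cum}, for $R$ homogeneous of degree $j$ we can write
\begin{equation}\label{eq:L}
\sum_{m\ge0}\kappa_{m+1}\big(R(ts),t^{-2}W(ts),\dots,t^{-2}W(ts)\big)=\sum_{k\ge0}t^{2k}\LL_k(R).
\end{equation}
Here $\LL_k(R)$ is a formal power series in the coefficients of $W$. It collects the pairings with $|\pi|=m+k$, that is, those whose graph has $k$ independent cycles. We extend $\LL_k$ linearly in $R$.

We also need a polynomial attached to a homogeneous $R$. Take commuting indeterminates $b_w$ indexed by the nonempty words. For each word of $R$, perform the following steps in all possible ways.
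\begin{enumerate}
\item Choose a noncrossing partial pairing of equal letters in which no pair encloses an unpaired letter. Let $l$ be the number of pairs.
\item Delete the paired letters, reverse the remaining word, and cut it into nonempty pieces $w_1,\dots,w_p$.
\item Record the monomial $b_{w_1}\cdots b_{w_p}$, multiplied by the coefficient of the word. Its \emph{level} is $l+\sum_i(|w_i|-1)$.
\end{enumerate}
Let $F^k_R$ be the sum of the recorded terms of level $k$. We write $y_a$ for $b_a$. Then
\begin{equation}\label{eq:F01}
F_R^0=R^\ab(y),\qquad F_R^1=\sum_{a,c}M^R(y)_{ca}(\delta_{ac}+b_{ac}).
\end{equation}
If all $F^k_R$ vanish then $R=0$, as the terms with $l=0$ and $p=1$ show.

\begin{lem}\label{lem:loop}
Each $\LL_k(R)$ is the Taylor series at $(0,0)$ of a regular function $\LL_k(W,y;R)$ on $\mathcal Y$. If $R$ is homogeneous and $F_R^0=\dots=F_R^{k-1}=0$, then $\LL_k(W,y;R)=F_R^k(\beta)$. Here $\beta_a=y_a$, $\beta_{ab}=A_{ab}-\delta_{ab}$, and for $w$ nonempty
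\begin{equation}\label{eq:beta}
\beta_{awb}=\sum_{w=w_1\cdots w_i}\big(AM^W_{w_1}A\cdots AM^W_{w_i}A\big)_{ab},
\end{equation}
the sum being over the ways to cut $w$ into nonempty pieces.
\end{lem}

\begin{proof}
Regard each word as a vertex, and mark the corner between its last and first letters. The pairings in \eqref{eq:cum} then correspond to the connected planar maps, rooted at the vertex $R$, in which all marked corners lie in one face. We call this the outer face.

Repeatedly delete the non-root vertices of degree one. This removes trees which hang into the outer face. The generating series $y_a$ of the trees hanging from a letter $a$ satisfies $y=\nabla W^\ab(y)$. In what remains, the non-root vertices of degree two form chains.
\begin{itemize}
\item If the outer face lies on both sides of a chain, each of its vertices contributes $\nabla^2W^\ab(y)$.
\item If the outer face lies on one side only, the marked corner and all the trees are on that side. The two letters used by the chain are then adjacent in the word, and the vertex contributes $M^W(y)$.
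\item If the outer face lies on neither side, the chain has no vertices.
\end{itemize}
After contracting the chains, only finitely many maps with $k$ independent cycles remain. Hence $\LL_k(R)$ is a polynomial in the coefficients of $W$, in $y$, and in the entries of $(1-\nabla^2W^\ab(y))^{-1}$ and $A$. This proves the first claim.

Now delete the root. Every remaining component contains a marked corner. So no component is enclosed by a loop at the root, or by a cycle through the root and another component. The loops at the root therefore form a partial pairing as in step (1), and the components cut the other letters of $R$ into intervals as in step (2).

Let $\beta^{(i)}_w$ be the series of components with $i$ independent cycles whose letters joined to the root read $w$. Then $\LL_k(R)$ is the coefficient of $z^k$ in $\sum_{k'}z^{k'}F_R^{k'}(\sum_iz^i\beta^{(i)})$. Under the hypothesis this equals $F_R^k(\beta^{(0)})$.

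It remains to compute $\beta^{(0)}_{awb}$. In a tree component, consider the path from the first root edge to the last. The outer face lies on one side of this path, where arbitrary trees may hang. On the other side there can be no vertex, so the letters on that side go directly to the root. Thus each vertex of the path contributes a matrix $M_{w'}^W(y)$. Summing over the vertices with $w'$ empty gives the stated formulas.
\end{proof}

Identities between the series $\LL_k$ hold on all of $\mathcal Y$, because $\mathcal Y$ is irreducible. For instance, the rotation invariance of the cumulants gives
\begin{equation}\label{eq:ward}
\LL_k(W,y;\xi W)=0.
\end{equation}

Let $T$ be homogeneous of degree $D$, and let $Z(T)$ be its set of regular points. By B\'ezout's theorem, $|Z(T)|\le(D-1)^n$. Equality holds for $T_0=\frac1D\sum_ax_a^D$. In that case $Z(T_0)$ is the \emph{grid} $(\Omega\cup\{0\})^n$, where $\Omega$ is the group of $(D-2)$-th roots of unity. So equality holds for generic $T$.

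Call $P$ \emph{admissible} if $|Z(P_D)|=(D-1)^n$ and the curve
\[
\Gamma_P=\{(g,y):g\ne0,\ y=g\nabla P^\ab(y)\}
\]
is irreducible. Let $y_P(g)$ be the formal power series solution of this equation with $y_P(0)=0$.

A generic $P$ is admissible. Indeed, the variety of all triples $(P,g,y)$ is irreducible, again by solving for the linear coefficients. So the generic curve is irreducible over the field $\mathbf k$ of rational functions in the coefficients of $P$. The series $y_P(g)$ embeds its function field in $\mathbf k((g))$, and $\mathbf k$ is algebraically closed in that field. Hence the generic curve is geometrically irreducible, and so is $\Gamma_P$ for generic $P$.

Put $P^\eps=\sum_j\eps^{D-j}P_j$, and define $R^\eps$ in the same way. Each $y\in Z(P_D)$ lifts to a unique power series $y(\eps)$ with $y(\eps)=\nabla(P^\eps)^\ab(y(\eps))$. Define
\[
\LL_k^\eps(P,y;R)=\LL_k(P^\eps,y(\eps);R^\eps)\in\C[[\eps]].
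\]
Its coefficient of $\eps^i$ is $\LL_k(P_D,y;R_{D-i})$ plus one term for each $l<i$. That term is linear in $R_{D-l}$ and, for fixed $P_D$ and $y$, polynomial in $P_{D-1},\dots,P_{D-i+l}$.

The first key lemma transports information from the origin to the points of $Z(P_D)$.

\begin{lem}\label{lem:transfer}
Let $P,Q$ be admissible. There is a map $y'\mapsto y$ from $Z(Q_D)$ to $Z(P_D)$ with the following property, for all $k$ and all $R,R'$ of degree at most $D$. If
\begin{equation}\label{eq:phys}
\LL_k(gP,y_P(g);R)=\LL_k(gQ,y_Q(g);R')\quad\text{in }\C[[g]],
\end{equation}
then $\LL^\eps_k(P,y;R)=\LL^\eps_k(Q,y';R')$ for every $y'\in Z(Q_D)$.
\end{lem}

\begin{proof}
Put $g=\eps^{D-2}$. Then $\eps^{-1}y'(\eps)$ solves the equation of $\Gamma_Q$. By irreducibility, there is an embedding of $\C(g,y_Q)$ over $\C(g)$ into the algebraic closure of $\C((\eps))$ which sends $y_Q$ to this solution. Extend it to $\C(g,y_Q,y_P)$. The image of $y_P$ is a nondegenerate solution of the equation of $\Gamma_P$. By B\'ezout's theorem it equals $\eps^{-1}y(\eps)$ for some $y\in Z(P_D)$.

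In a map with $k$ independent cycles and a root of degree $j$, the sum of $\deg v-2$ over the non-root vertices $v$ is $2k-j$. Therefore
\[
\LL_k(gP,\eps^{-1}y(\eps);R)=\eps^{2k-D}\LL_k^\eps(P,y;R),
\]
and likewise for $Q$. Apply the embedding to \eqref{eq:phys}.
\end{proof}

Suppose that $P(\lambda)\approx Q(\lambda)$ along differentiable paths. Differentiate the equality $\kappa_m(P(ts))=\kappa_m(Q(ts))$ in $\lambda$ and use the cyclic symmetry of cumulants. This gives \eqref{eq:phys} for every $k$, with $R=\dot P$ and $R'=\dot Q$.

\subsubsection{Combinatorial Part}

A polynomial of degree at most $D-2$ is determined by its values on the grid. In higher degrees we have the following.

\begin{lem}\label{lem:zero}
For generic $T$, the space $\so\cdot T^\ab$ has dimension $\binom n2$. If a commutative form $f$ of degree $j\le D$ vanishes on $Z(T)$, then $f=0$ when $j<D$, and $f\in\so\cdot T^\ab$ when $j=D$.
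\end{lem}

\begin{proof}
The space $\so\cdot T^\ab$ always vanishes on $Z(T)$. So, by semicontinuity, it suffices to treat $T_0$, for which the dimension claim is clear. A form vanishing on the grid can be written $f=\sum_ah_a(y_a^{D-1}-y_a)$ with $\deg h_a\le j-D+1$. Since $D-1\ge2$, the linear part shows that the $h_a$ have no constant terms. Thus $f=0$ unless $j=D$. When $j=D$, the quadratic part shows that $h=\xi y$ with $\xi$ antisymmetric.
\end{proof}

The second key lemma is the only place where the assumptions $D\ge5$ and $n\ge n_0(D)$ are used.

\begin{lem}\label{lem:sep}
Let $D\ge5$ and $n\ge n_0(D)$. For generic $T$ the following holds. Let $R$ be homogeneous of degree $j\le D$, with $\LL_k(T,y;R)=0$ for all $k$ and all $y\in Z(T)$. Then $R=0$ if $j<D$, and $R\in\so\cdot T$ if $j=D$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:zero} and \eqref{eq:ward}, we may subtract an element of $\so\cdot T$ and assume that $F_R^0=0$. By Lemma~\ref{lem:loop} and induction on $k$, it then suffices to prove the following for each $j$ and each $k\ge1$:
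\[
(*)\qquad
\begin{gathered}
\text{if }F^0_R=\dots=F_R^{k-1}=0\text{ and }F_R^k(\beta)=0\text{ at all }y\in Z(T),\\
\text{then }F_R^k=0.
\end{gathered}
\]
This says that a linear map is injective on a space which does not depend on $T$. Regular points persist under perturbation, so the set of $T$ satisfying $(*)$ is open as well as constructible. Hence one example is enough, and the example may depend on $k$.

Below, \emph{bounded} means bounded in terms of $D$. We write $M_w$ for $M_w^T$, and $\C^K$ for the vectors supported on a set $K$ of letters.

\smallskip\noindent\emph{Step 1: two kinds of links.}
A \emph{link} is a homogeneous polynomial $S$ of degree $D$ whose words all have the same multiset of letters. Some of these letters, pairwise distinct, are called its \emph{probes}, and $\nu_S(y)$ is their product.

A \emph{3-link} of type $(h,u,h')$, with probes $p_1,\dots,p_{D-3}$, is the single word
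\[
x_{p_1}\,x_hx_ux_{h'}\,x_{p_2}\cdots x_{p_{D-3}}.
\]
A \emph{2-link} of type $(a,b)$, with probes $p_1,\dots,p_{D-2}$, is a combination of the orderings of $a,b,p_1,\dots,p_{D-2}$ such that
\begin{equation}\label{eq:link}
M^S(y)=\nu_SE_{ab}-\frac{y_ay_b\,\nu_S}{2y_{p_1}y_{p_2}}\,(E_{p_1p_2}+E_{p_2p_1}).
\end{equation}
By \eqref{eq:euler}, a 2-link has $S^\ab=0$.

To see that 2-links exist, first let $a\neq b$. By duality, it suffices to show that a function $f$ on ordered pairs of distinct letters vanishes if $\sum_{i<D}f(z_i,z_{i+1})=0$ for every ordering $z$ of the $D$ letters. Comparing $z$ with its cyclic shift gives $f(z_1,z_2)=f(z_D,z_1)$. So $f$ is constant, and hence zero. The case $a=b$ follows by identifying the two letters.

\smallskip\noindent\emph{Step 2: the polynomial $T$.}
Let $N$ be a large bounded number, and let $q$ be a prime between $\max(D,\sqrt n)$ and twice that number. We choose $N$ disjoint sets of letters, called \emph{blocks}. The blocks, together with the complement of their union, are the \emph{classes}.

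Each block $U$ consists of $2D$ letters called \emph{hubs} and of a bounded number of disjoint \emph{pools}. A pool is a copy of $\{1,\dots,l\}\times\mathbb F_q$ with $l\in\{D-2,D-3\}$. It contains $q^2\ge n$ lines $\{(i,\alpha+i\gamma):1\le i\le l\}$, and two lines meet in at most one point. The blocks use $O(\sqrt n)$ letters in total, so they exist for large $n$.

The links of $U$ are as follows, where $h,h'$ run over its hubs.
\begin{itemize}
\item For each of the patterns $(h,*)$, $(*,h)$ and $(h,*,h')$ with $h\ne h'$, and for each class other than $U$, reserve $N$ pools. In each of these pools, give every letter $a$ of the class its own line. Form the link which has that line as its probes and has $a$ in place of $*$. We call $a$ its \emph{outer letter}.
\item For each type $(h,h')$, allowing $h=h'$, reserve $N$ pools with one 2-link in each.
\end{itemize}
Let $T=T_0+\delta\sum S$. The sum runs over all links if $k\ge2$, and over the 2-links only if $k=1$. The number $\delta>0$ is so small that every grid point solving $y=\nabla T^\ab(y)$ is regular. The construction has two properties.
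\begin{enumerate}
\item[(a)] Two links have at most one probe in common. The multisets of letters of two links, or of a link and a word $x_a^D$, differ in at least two places.
\item[(b)] For a bounded set $K$ of letters there is a \emph{fresh} block $U$: it is disjoint from $K$, and no link with a probe in $K$ has its outer letter in $U$.
\end{enumerate}
Property (b) holds because each letter of $K$ excludes at most two blocks.

\smallskip\noindent\emph{Step 3: random grid points.}
Given $K$ and a fresh block $U$, we \emph{select} a bounded number of links of $U$ from distinct pools. Whenever we select a type $(a,b)$, we take $D+1$ links of that type. Let $\Pi$ be the set of probes of the selected links. By (a), an unselected link has at most one probe in $\Pi$.

Put $y=y_K+y_\Pi$, where $y_K$ is a grid point in $\C^K$ and $y_\Pi$ is uniform on $\Omega^\Pi$. If $k\ge2$, we require that $y_K$ has at most $D-3$ nonzero coordinates. The hubs of $U$ vanish at $y$. So do all probes of a link whose outer letter lies in $U$.

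It follows that, when $k\ge2$, every 3-link has at least two letters vanishing at $y$. Hence $y\in Z(T)$ for every $k\ge1$. Moreover,
\begin{equation}\label{eq:split}
M(y)=M(y_K)+\tfrac{D-1}D\,1_\Pi+\Theta,\qquad\Theta_{ab}=\delta\sum_{S\text{ selected of type }(a,b)}\nu_S(y),
\end{equation}
where $1_\Pi$ is the coordinate projection. To check this, note that every monomial in \eqref{eq:link} contains a probe, and that the second term vanishes for the links of $U$. A 3-link begins and ends with a probe, and its two hubs are not adjacent. So its contribution to $M(y)$ always involves the value of a probe and the value of a hub. When $k\ge2$, the matrix $M(y_K)$ is diagonal.

The selected entries of $\Theta$ are independent, and each takes more than $D+1$ values. Consider a nonconstant monomial of degree at most $D-2$ in the probes of the selected 2-links. Its conditional mean given $\Theta$ is zero unless, within each link, all exponents are congruent modulo $D-2$. The only exceptions are therefore $y_p^{D-2}=1$ and $\nu_S$, both of degree $D-2$. By exchangeability, the conditional mean of $\nu_S$ is linear in $\Theta$.

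\smallskip\noindent\emph{Step 4: the case $k=1$.}
Put $C=M^R$. By \eqref{eq:euler} and \eqref{eq:F01}, we know that $y^TC(y)y\equiv0$ and that $\Tr[C(y)A]=0$ on $Z(T)$. We must show that $C=0$.

For a bounded set $K$, let $K^+$ consist of $K$ and the letters of all links with $M^S\not\equiv0$ on $\C^K$. It is bounded, because a monomial in \eqref{eq:link} determines $S$. Let $U$ be fresh for $K$. Then $U$ is disjoint from $K^+$. Fix a hub $h$ of $U$.

Select the types $(h,h)$, $(a,h)$ and $(h,a)$ for all $a\in K^+$, and take conditional means given $\Theta$. We obtain
\begin{equation}\label{eq:one}
\Tr\Big[\big(C(y_K)+C_0+\Xi(\Theta)\big)\big(1-M(y_K)-\tfrac{D-1}D1_\Pi-\Theta\big)^{-1}\Big]=0,
\end{equation}
where $C_0$ is constant and $\Xi$ is linear. Both are independent of $y_K$, and both vanish if $j<D$. After clearing the denominator, the left side has degree at most two in each entry of $\Theta$. So \eqref{eq:one} holds for all complex values of the selected entries.

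First take $\Theta=\theta E_{hh}$. The residue at $\theta=1$ shows that $C_{hh}(y_K)$ is constant. It is therefore zero: by homogeneity if $j>2$, and by $y^TCy=0$ if $j=2$.

Next take $\Theta=\alpha e_h^T+e_h\gamma^T$ with $\alpha,\gamma\in\C^{K^+}$. Write $A_0=(1-M(y_K))^{-1}$, restricted to $K^+\times K^+$. The part of \eqref{eq:one} which is bilinear in $(\alpha,\gamma)$ gives
\[
A_0\big(C(y_K)+C_0\big)A_0+A_0\xi+\eta A_0=0\quad\text{on }K^+\times K^+,
\]
for constant matrices $\xi,\eta$ which vanish if $j<D$. If $j<D$, this shows that $C=0$ on $\C^K$ and $K^+\times K^+$, and we are done since $K$ is arbitrary. If $j=D$, multiply by $A_0^{-1}$ on both sides and subtract the value at $y_K=0$. This gives
\begin{equation}\label{eq:CM}
C(y)=\xi M(y)+M(y)\eta\quad\text{on }K^+\times K^+,\ \text{for all }y\in\C^K.
\end{equation}

Let $I$ consist of the two indices and the letters of a given term of $C$. Choose a block disjoint from $I^+$ and one of its hubs $h'$. Let $K$ consist of $I^+$ and the letters of one link of type $(a,h')$ and one of type $(h',a)$, for each $a\in I^+$. By \eqref{eq:CM}, $y^T(\xi M+M\eta)y=0$ on $\C^K$.

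The coefficient of $y_a^D$ in this identity gives $\xi_{aa}+\eta_{aa}=0$ for $a\in K$. Now let $S$ be the chosen link of type $(a,h')$, and let $c\in I^+$. The monomial $y_cy_{h'}\nu_S$ can only come from $S$, since any link producing it contains at least two probes of $S$. By \eqref{eq:link} and the relation just found, its coefficient is $\delta\xi_{ca}$ if $c\ne a$, and $\delta(\xi_{aa}+\eta_{h'h'})$ if $c=a$.

Hence $\xi$ equals the scalar $\xi_{h'h'}$ on $I^+\times I^+$. In the same way, $\eta$ equals $-\xi_{h'h'}$ there. So \eqref{eq:CM} vanishes on $I\times I$ for $y\in\C^I$, and the given term of $C$ is zero.

\smallskip\noindent\emph{Step 5: the case $k\ge2$.}
Suppose that $F=F^k_R\ne0$. Call a factor $b_{awb}$ \emph{long}, and call the letters of $w$ its \emph{inner} letters. Call the factors $y_a$ \emph{short}. Since the level is at least two, every monomial of $F$ satisfies
\begin{equation}\label{eq:count}
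\#\text{short}\le D-3,\qquad\#\text{short}+\#\text{inner}\le D-2\max(1,\#\text{long}).
\end{equation}
Let $r$ be the largest number of inner letters in a monomial of $F$. Among the monomials attaining it, let $\mathfrak m$ have the largest number $f$ of long factors. Let $u_1,\dots,u_r$ be its inner letters, in order.

Let $K$ be a bounded set containing the letters of $\mathfrak m$. Let $U$ be fresh for $K$, with set of hubs $H$, and put $J=K\cup H$. Select all types $(a,b)\in J^2\setminus K^2$. Select also 3-links $S_i$ of types $(h_i,u_i,h_i')$ for $1\le i\le r$, with $2r$ distinct hubs.

By \eqref{eq:split}, $A$ is the direct sum of a $J\times J$ matrix $A_J$, which depends only on $y_K$ and $\Theta$, and a constant diagonal matrix. Expand $F(\beta)$ by \eqref{eq:beta}. Each term is a product of short factors, entries of $A$ (or Kronecker symbols), and \emph{vertices}. A vertex is the contribution of one word of $T$ to an entry of some $M_w(y)$ with $w$ nonempty. The total number of inner letters of the vertices is at most $r$.

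Multiply the identity $F(\beta)=0$ by $\prod_i\overline{\nu_{S_i}(y)}$ and take the conditional mean given $\Theta$. A term survives only if every probe of every $S_i$ occurs in it.

Call a term \emph{complete} if each $S_i$ supplies a vertex. The hubs vanish at $y$, so there are then exactly $r$ vertices, namely $\delta\nu_{S_i}E_{h_ih_i'}$ with inner letter $u_i$. By \eqref{eq:count} and Step 3, the short factors of a surviving complete term all lie in $K$.

Consider a surviving term in which $e\ge1$ of the $S_i$ supply no vertex. Besides one vertex from each of the other $S_i$, let it have $e'$ \emph{extra} vertices. No word of $T$ contains probes of two selected links, and only $S_i$ contains two different probes of $S_i$. So the term has at least $e(D-3)-e'$ short factors and at least $r-e+e'$ inner letters. By \eqref{eq:count},
\[
e(D-4)+r\le D-2.
\]
Since $r\ge e$ and $D\ge5$, we conclude that $e=1$, $e'\le1$ and $r\le2$. By \eqref{eq:count} again, the term has at most one long factor.

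If the extra vertex involves a probe of a selected 2-link, then it involves no probe of the missing $S_i$, and all short factors are needed for those. So in every case the term has degree at most $D-3$ in the probes of the selected 2-links. By Step 3, it survives only if it does not involve them.

The resulting identity is therefore $\Psi(A_J)=0$, where $\Psi$ is a polynomial of degree at most $D$ whose coefficients depend only on $y_K$. After clearing denominators, it has degree at most $D$ in each entry of $\Theta$. So it holds for all $\Theta$ vanishing on $K\times K$. By the block inversion formula, the corresponding matrices $A_J$ are dense in the set
\[
\big((1-M(y_K))^{-1}|_{K\times K}\oplus0\big)+\{X:\operatorname{rank}X\le2D\}.
\]
This set contains a translate, through one fixed point, of every coordinate subspace of dimension $D$. Hence $\Psi$ is the zero polynomial.

Replace each long factor $b_{au_i\cdots u_lb}$ of $\mathfrak m$ by $A_{ah_i}A_{h_i'h_{i+1}}\cdots A_{h_l'b}$, and each long factor $b_{ab}$ by $A_{ab}$. Let $\mathfrak a$ be the product of these expressions, a monomial of degree $r+f$. We compute its coefficient in $\Psi$.

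By the maximality of $f$, and because the hubs are distinct, the complete terms contribute a positive multiple of $c(y_K)$. Here $c$ is the polynomial in the short factors which multiplies the long part of $\mathfrak m$ in $F$.

An incomplete term has degree at most $r+1$ in $A$. So it contributes only if $f=1$ and it has $r$ vertices with one inner letter each. Let $a,b$ be the end letters of the long factor of $\mathfrak m$. Reading off the path from $\mathfrak a$, the extra vertex must lie in position $(h_i,h_i')$ for the missing $S_i$, or in position $(b,a)$.
\begin{itemize}
\item In the first case it comes from a link of $U$. An unselected link has a vanishing probe among its evaluated letters. A selected 2-link was excluded above. So this case does not occur.
\item In the second case its word contains two letters of $K$, so it does not come from a link of $U$. Nor can it come from a link with outer letter in $U$, because such a link has two vanishing probes and only one can be the inner letter. So the vertex involves no letter of $U$.
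\end{itemize}
In the second case the short factors are exactly $\nu_{S_i}$. Then \eqref{eq:count} forces $r=1$, and the monomial of $F$ is $b_{h_1'zh_1}\nu_{S_1}$ for some letter $z$. This monomial has $D$ letters and level $2$.

Unless $(k,r)=(2,1)$, we conclude that $c(y_K)=0$ for all permitted $y_K$. As $\deg c\le D-3$, the polynomial $c$ vanishes on $\C^K$. This contradicts the choice of $\mathfrak m$.

\smallskip\noindent\emph{Step 6: the case $(k,r)=(2,1)$.}
Put $u=u_1$, and let $C_{ab}(y)$ be the coefficient of $b_{aub}$ in $F$. The computation of Step 5 applies to all $a,b\in K$ with the same link $S_1$. It gives constants $\xi_z$ such that
\begin{equation}\label{eq:two}
C_{ab}(y)=\sum_z\xi_zM_z(y)_{ba}\qquad(a,b\in K,\ y\in\C^K).
\end{equation}
Let $\rho_i(y)$ be the value of $R$ when the $i$-th letter of each word is evaluated at $e_u$ and the others at $y$. The relations $F_R^0=F_R^1=0$ say that the sums of the $\rho_i$ over $1\le i\le j$, over $1\le i<j$, and over $1<i\le j$ all vanish. Hence
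\[
\sum_{a,b}C_{ab}(y)y_ay_b=\sum_{1<i<j}\rho_i(y)=0.
\]
By \eqref{eq:two}, it follows that $\sum_z\xi_z\,y^TM_z(y)y=0$ on $\C^K$.

Let $I$ be the set of letters of $\mathfrak m$. Let $I'$ be the set of letters $z$ such that $M_z(y)_{ba}\not\equiv0$ on $\C^I$ for some $a,b\in I$. By (a), the set $I'$ is bounded. Choose $K$ to contain $I$ and, for each $z\in I'$, the letters of one 3-link $S$ with outer letter $z$.

By (a), the monomial $S^\ab/y_z$ has coefficient $\delta\xi_z$ in the last identity. So $\xi_z=0$ for $z\in I'$. Now \eqref{eq:two} shows that $\mathfrak m$ does not occur in $F$. This contradiction proves $(*)$.
\end{proof}

\subsubsection{Affine Isospectral Maps}

Let $\V'\subset\V$ be the subspace of polynomials of degree less than $D$.

\begin{lem}\label{lem:affine}
Let $P,Q\in\V$, and let $L\colon\V'\to\V'$ be linear with $P+R\approx Q+LR$ for all $R\in\V'$. Then $Q=P\circ O$ or $Q=\bar P\circ O$ for some $O\in O(n)$.
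\end{lem}

\begin{proof}
Replacing $R$ by a large multiple gives $R\approx LR$. In particular $\|R^{[t]}\|_2=\|(LR)^{[t]}\|_2$ for all $t$. So $L$ is an isometry which preserves each homogeneous component, and $L1=1$. By polarization, $L$ also preserves the trilinear form $\tau(R(SS'+S'S))$. After a rotation, we may assume that $L$ is the identity in degree one.

In degree two, identify $\sum A_{ij}x_ix_j$ with the Hermitian matrix $A$. By Example~\ref{ex:quad}, $L$ preserves $\Tr A^2$ and $\Tr A^3$, so it is a Jordan automorphism. Hence it has the form $A\mapsto UAU^*$ or $A\mapsto UA^TU^*$ with $U$ unitary \cite{K}. Pairing with squares of linear forms shows that $L$ preserves the real part of $A$. Being isometric, it fixes the real symmetric matrices, so $U$ is scalar. After conjugating the coefficients if necessary, $L$ is the identity in degrees up to two.

For $j\ge3$, the products $SS'+S'S$ with $\deg S,\deg S'<j$ span all polynomials of degree at most $j$. Indeed, let $\rho$ be the cyclic shift on words of length $j$. The span contains the ranges of $1+\rho$ and $1+\rho^2$, and
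\[
2=(1+\rho^2)+(1-\rho)(1+\rho).
\]
If $L$ is the identity below degree $j$ and $R$ has degree $j$, then $LR-R$ is orthogonal to all these products, so it is zero. By induction $L$ is the identity.

Finally, compare the third moments of $P+\lambda S$ and $Q+\lambda S$. The coefficient of $\lambda^2$ gives $\tau((P-Q)S^2)=0$ for all $S\in\V'$. The spanning statement with $j=D$ gives $P=Q$.
\end{proof}

\subsubsection{Proof of Identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The family $\V$ is scalable. By Theorem~\ref{thm:scale}, it suffices to show that, for generic $P$, the relation $P\approx Q$ forces $Q$ to lie in the orbit of $P$ or of $\bar P$. Call $P$ \emph{good} if it is admissible and $P_D$ satisfies Lemmas~\ref{lem:zero} and~\ref{lem:sep}. This is a generic and rotation invariant condition, since $\V$ is Zariski dense in the space of complex polynomials.

We first show that we may assume $Q$ to be good. Let $\mathcal A$ be the algebra of functions on $\V$ generated by the coefficients in $t$ of the moments $m_k(P^{[t]})$. Suppose that $P$ is good and that the derivative of $\mathcal A$ at $P$ in the direction $R$ vanishes.

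By Lemma~\ref{lem:transfer}, all $\LL_k^\eps(P,y;R)$ vanish. Lemma~\ref{lem:sep} gives $R_D=\xi P_D$ for some $\xi$. Applying the same lemma to the top nonzero part of $R-\xi P$, and using \eqref{eq:ward}, we get $R=\xi P$. So $\mathcal A$ has transcendence degree $\dim\V-\binom n2$, the same as the algebra of all $O(n)$-invariants.

Take a nonzero invariant polynomial $h$ which vanishes on all polynomials that are not good. It satisfies an equation $a_0+a_1h+\dots+a_lh^l=0$ with $a_i\in\mathcal A$ and $a_0\ne0$. If $a_0(P)\ne0$ and $P\approx Q$, then $h(Q)\ne0$, so $Q$ is good.

Now suppose that the theorem fails. The relation $\approx$ is algebraic, so the set of $P$ having a partner outside the two orbits is semialgebraic. It then has an interior point. By semialgebraic choice \cite{BCR}, there is an analytic map $\varphi$ on an open ball such that $P\approx\varphi(P)$, both polynomials are good, and $\varphi(P)$ lies outside the orbits of $P$ and $\bar P$.

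Restrict $\varphi$ to a small ball in a slice $T+\V'$. Along a segment $P(\lambda)=P+\lambda R$ in this slice, put $Q(\lambda)=\varphi(P(\lambda))$. Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:final}
\LL_k^\eps(Q(\lambda),y';\dot Q(\lambda))=\LL_k^\eps(P(\lambda),y;R)
\end{equation}
for all $k$ and $y'$. At $\eps=0$ the right side vanishes, so $\dot Q_D\in\so\cdot Q_D$ by Lemma~\ref{lem:sep}. All invariants of $\varphi(P)_D$ are therefore constant on the slice, and $\varphi(P)_D$ stays in one $O(n)$-orbit. Shrinking the ball and composing $\varphi$ with an analytic family of rotations, we may assume that $\varphi(P)_D=T'$ is constant.

There are finitely many maps $Z(T')\to Z(T)$, so one of them occurs in \eqref{eq:final} for uncountably many $\lambda$. By analyticity, \eqref{eq:final} holds with this map for all $\lambda$. Compare the coefficients of $\eps^i$, recalling that $\dot Q_D=0$. This expresses each $\LL_k(T',y';\dot Q_{D-i})$ as a polynomial in $\lambda$, in $Q_{D-1},\dots,Q_{D-i+1}$, and in their derivatives.

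By Lemma~\ref{lem:sep}, these linear functionals determine $\dot Q_{D-i}$. By induction on $i$, the path $Q(\lambda)$ is polynomial in $\lambda$. But $\|Q(\lambda)\|_2^2=\|P+\lambda R\|_2^2$ is quadratic in $\lambda$, and the norm is positive definite. So $Q(\lambda)$ has degree at most one.

Thus $\varphi$ is affine on every segment, and so $\varphi(P+R)=\varphi(P)+LR$ for a linear map $L\colon\V'\to\V'$. The relation $P+R\approx\varphi(P)+LR$ is polynomial in $R$, so it extends to all of $\V'$. Lemma~\ref{lem:affine} now puts $\varphi(P)$ in the orbit of $P$ or of $\bar P$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symbol}]
Both families are scalable, and both map onto the real commutative polynomials of degree at most $D$. For such a polynomial $f$, put $\Phi_f(g)=f(y_f(g))$. By Lemma~\ref{lem:loop}, $\Phi_{P^\ab}$ collects the tree terms in the cumulants of $P(ts)$. These have the lowest order in $t$ in each cumulant, so $P\approx Q$ implies $\Phi_{P^\ab}=\Phi_{Q^\ab}$. By Theorem~\ref{thm:scale}, it suffices to show that $\Phi_f$ determines a generic $f$ up to rotation.

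Use Lemma~\ref{lem:transfer} with $k=0$, and Lemma~\ref{lem:zero} in place of Lemma~\ref{lem:sep}. Then the first part of the previous proof applies unchanged. It reduces the claim to the case of an analytic map $f\mapsto f'=\varphi(f)$ with $\Phi_f=\Phi_{f'}$, where $f$ and $f'$ are admissible and satisfy Lemma~\ref{lem:zero}. Write $y=y_f(g)$ and $y'=y_{f'}(g)$. The same two lemmas show that no nonzero polynomial of degree less than $D$ vanishes at $y'$.

Differentiating in a direction $r$ gives $r(y)=r'(y')$, where $r'=d\varphi(r)$. Let $r$ be a coordinate function. Lemma~\ref{lem:transfer} gives $\LL_0^\eps(f',z;r')=O(\eps^{D-1})$ for all $z\in Z(f'_D)$. The space $\so\cdot f'$ vanishes at $y'$. By Lemma~\ref{lem:zero}, after subtracting an element of this space, $r'$ has degree at most one.

Both series vanish at $g=0$ and are real, so $y=Oy'$ for a real matrix $O$. The equation $y=g\nabla f(y)$ gives $\frac{d}{dg}\,y^Ty=2g\,\frac{d}{dg}\Phi_f$, and likewise for $y'$. So $y^Ty=y'^Ty'$. Since $D\ge3$, this forces $O^TO=1$.

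Finally, $\nabla f'(y')=y'/g=\nabla(f\circ O)(y')$, and these gradients have degree less than $D$. So they are equal as polynomials. Together with $f'(0)=f(0)$, this gives $f'=f\circ O$.
\end{proof}

Identifiability yields a consistent estimator from one sample.

\begin{cor}
Let $D\ge5$ and $n\ge n_0(D)$, and let $P\in\V$ be generic. There is $K=K(n,D)$ with the following property. Let $\hat m_1,\dots,\hat m_K$ be the moments of the eigenvalue distribution of one sample of $P$ at independent $N\times N$ GUE matrices. Let $\hat P_N\in\V$ minimize $\sum_{k\le K}(m_k(Q)-\hat m_k)^2$ over $Q\in\V$. Then, almost surely, the distance from $\hat P_N$ to the union of the orbits of $P$ and $\bar P$ tends to zero as $N\to\infty$.
\end{cor}

\begin{proof}
Choose $K\ge2$ so that the first $K$ moments determine all moments on $\V$. Almost surely $\hat m_k\to m_k(P)$, and hence $m_k(\hat P_N)\to m_k(P)$ for $k\le K$. Since $m_2$ is a positive definite quadratic form, the sequence $\hat P_N$ is bounded. Theorem~\ref{thm:main} applies to each of its limit points.
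\end{proof}

\begin{thebibliography}{99}

\bibitem{AMR} E.~S. Allman, C.~Matias, J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37 (2009).

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge Univ. Press, 2010.

\bibitem{ATV} O.~Arizmendi, P.~Tarrago, C.~Vargas. Subordination methods for free deconvolution. arXiv:1711.08871.

\bibitem{BMS} S.~T. Belinschi, T.~Mai, R.~Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. \emph{J. Reine Angew. Math.} 732 (2017).

\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CMS} G.~Chapuy, M.~Marcus, G.~Schaeffer. A bijection for rooted maps on orientable surfaces. \emph{SIAM J. Discrete Math.} 23 (2009).

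\bibitem{CKMYZ} B.~Collins, Y.~Kitagawa, A.~Miyagawa, W.~Yuan, P.~Zhong. Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.

\bibitem{CDT} D.~Cox, R.~Donagi, L.~Tu. Variational Torelli implies generic Torelli. \emph{Invent. Math.} 88 (1987).

\bibitem{DOT} J.~Draisma, G.~Ottaviani, A.~Tocino. Best rank-$k$ approximations for tensors: generalizing Eckart--Young. \emph{Res. Math. Sci.} 5 (2018).

\bibitem{FKN} J.~Fronk, T.~Kr\"uger, Y.~Nemish. Norm convergence rate for multivariate quadratic polynomials of Wigner matrices. \emph{J. Funct. Anal.} 287 (2024).

\bibitem{GHW} A.~Guionnet, J.~Huang, X.~Wang. Bulk universality for polynomials of Wigner matrices. arXiv:2612.10014.

\bibitem{HT} U.~Haagerup, S.~Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.} 162 (2005).

\bibitem{HLN} W.~Hachem, P.~Loubaton, J.~Najim. Deterministic equivalents for certain functionals of large random matrices. \emph{Ann. Appl. Probab.} 17 (2007).

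\bibitem{H} T.~Hayase. Identifiability of parametric random matrix models. arXiv preprint, December 2018.

\bibitem{H2} T.~Hayase. Cauchy noise loss for stochastic optimization of random matrix models via free deterministic equivalents. arXiv:1804.03154.

\bibitem{K} R.~V. Kadison. Isometries of operator algebras. \emph{Ann. of Math.} 54 (1951).

\bibitem{Ka} V.~Kargin. Fuglede--Kadison determinants of shifted matrix semicircles. arXiv:2610.15180.

\bibitem{MS} T.~Mai, R.~Speicher. Fuglede--Kadison determinants of matrix-valued semicircular elements and capacity estimates. arXiv:2406.15922.

\bibitem{MiS} J.~A. Mingo, R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.

\bibitem{NS} A.~Nica, R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge Univ. Press, 2006.

\bibitem{RD} {\O}.~Ryan, M.~Debbah. Multiplicative free convolution and information-plus-noise type matrices. arXiv:math/0702342.

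\bibitem{SS} D.~Shlyakhtenko, P.~Skoufranis. Freely independent random variables with non-atomic distributions. \emph{Trans. Amer. Math. Soc.} 367 (2015).

\bibitem{SV} R.~Speicher, C.~Vargas. Free deterministic equivalents, rectangular random matrix models, and operator-valued free probability theory. \emph{Random Matrices Theory Appl.} 1 (2012).

\bibitem{Ta} P.~Tarrago. Spectral deconvolution of unitarily invariant matrix models. arXiv:2006.09356.

\end{thebibliography}

\end{document}
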